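# A Feedback Test Decides Whether Mixed Policy Iteration Terminates for Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration need not stop when actions are compared through one transition kernel and policies are evaluated through another. Outcome-dependent eligibility traces, lookahead with a learned model, and present-biased planning all produce this mixed evaluation. For finite discounted models with fixed kernels and exact evaluation, we determine which pairs of kernels guarantee termination. A graph test, computed from one matrix inverse, separates two cases. If it passes, every switching rule terminates for every reward, and Howard's rule meets the iteration bound known for ordinary MDPs. If it fails, an open cone of successor-dependent rewards admits no stable deterministic policy, so every switching rule runs forever from every start. Every failure reduces to a ring of states, each of which copies or negates its predecessor. For state–action rewards, a variant of the test decides termination and generic uniqueness, whereas deciding whether a stable deterministic policy always exists is coNP-hard. For kernels with equal supports, a reachability test decides whether asynchronous value iteration converges for almost every reward.

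## 1 Introduction

Policy iteration terminates because every switch raises a value function. That argument uses the same transition law to compare actions and to evaluate policies. With two different laws, a switch that looks favorable can lower the value on which later comparisons rest.

A three-state example, Relay, shows what can happen. The states form a circle and the discount is $1/2$. Stopping pays $5$ and ends the episode. Passing pays $3$ and moves to the preceding state. The evaluator believes that passing also ends the episode, so it values a state at $5$ or $3$. After one real step, passing is therefore worth $5.5$ if the predecessor stops and $4.5$ if it passes. Each state prefers the opposite of its predecessor's action, and no deterministic policy satisfies all three. If any one state's action is fixed, policy iteration terminates for every reward.

Anonymous (2027) showed that an eligibility trace whose coefficient depends on the current outcome computes such a mixed evaluation. That paper characterizes cycling in a two-state family and determines when every action comparison remains correct. Correct comparisons guarantee termination, but many incorrect evaluators also terminate. Relay shows that examining one decision at a time cannot tell them apart from those that cycle.

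Which pairs of kernels make policy iteration terminate for every reward? The answer depends on where the errors occur. An error can cause cycling exactly when it distorts a choice whose consequences return, through the values, to the comparison that made it.

Theorem 1 makes this an exact polynomial-time test for successor-dependent rewards. It needs no assumption on rank, support, or the size of the error. Proposition 2 identifies the only obstruction. Theorem 3 gives the test for state–action rewards, and Theorem 4 shows that existence of a stable policy then becomes a different and hard question. Theorem 5 treats asynchronous value iteration under equal supports. Section 6 applies the results to traces and to present bias.

## 2 From two kernels to a feedback graph

**Mixed evaluation.** There are $n$ states and $m$ state–action pairs. Fix $0<\gamma<1$ and row-stochastic $P,B\in\mathbb R^{m\times n}$, independent of reward and policy. Write $E=B-P$. The column $r_{sa}\in\mathbb R^n$ lists the rewards of $(s,a)$ by successor. *Transition rewards* allow arbitrary columns. *State–action rewards* require each column to be constant.

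For a stationary policy $\pi$, let $B^\pi$ be its state transition matrix under $B$, and put $R^\pi=(I-\gamma B^\pi)^{-1}$. Let $V^\pi$ be its ordinary value in the MDP $(B,r)$. Define

$$
Q^\pi(s,a)=P_{sa}(r_{sa}+\gamma V^\pi),\qquad Q_B^\pi(s,a)=B_{sa}(r_{sa}+\gamma V^\pi). \tag{1}
$$

Differences between two actions at one state are *mixed gaps* for $Q^\pi$ and *model gaps* for $Q_B^\pi$. Either kernel may be the environment and the other a learned model.

An *improvement step* changes a deterministic policy $\pi$ at a nonempty set of states, each to an action with strictly larger $Q^\pi$. *Howard's rule* moves every improvable state to a maximizing action. A *stable policy* is a deterministic policy with no improvement step. A reward is *generic* if no two distinct actions tie under any deterministic policy. Almost every reward is generic (Appendix B.1).

**Marked states.** Two distinct actions $a,b$ at $s$ form a *split pair* if their mixed and model gaps can differ. Explicitly, the pair is split when

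- $E_{sa}\ne0$ or $E_{sb}\ne0$, for transition rewards;
- $E_{sa}\ne E_{sb}$, for state–action rewards.

A state is *marked* if it has a split pair. At an unmarked state, the two gaps agree and $P_{sb}-P_{sa}=B_{sb}-B_{sa}$.

**The test.** Choose any deterministic baseline $\pi_0$ and put $R_0=R^{\pi_0}$. The *feedback graph* has a $P$-arc from $s$ to $t$ when

$$
(P_{tb}-P_{ta})R_0e_s\ne0\quad\text{for some actions }a,b\text{ at }t. \tag{2}
$$

Thus extra value at $s$ changes a comparison at $t$. Define $B$-arcs in the same way with $B$ in place of $P$. Loops are allowed.

The *feedback test* **fails** if some closed walk, using arcs of either kind, contains a $P$-arc into a marked state. Otherwise it **passes**. Forming the graph and its strongly connected components takes $O(mn^2)$ arithmetic operations, and polynomial time for rational inputs.

## 3 Termination for every reward, or no stable policy

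Put $L=\big\lceil\frac1{1-\gamma}\log\frac1{1-\gamma}\big\rceil$.

**Theorem 1 (Termination dichotomy).** *Consider transition rewards and the corresponding marks.*

1. *If the feedback test passes, every sequence of improvement steps is finite, for every reward. Howard's rule takes at most $(m-n)L$ steps. Every generic reward has exactly one stable policy.*
2. *If the test fails, a nonempty open cone of rewards has no stable policy. Another nonempty open cone has exactly two.*

In particular, the outcome does not depend on the baseline. If a stable policy merely exists for every reward, then every switching rule finds one, and Howard's rule does so within Scherrer's (2016) bound for ordinary MDPs.

The second case comes from one configuration. A *ring* of length $k\ge1$ consists of a deterministic policy $\sigma$, distinct states $s_1,\dots,s_k$, and split pairs $(a_i,b_i)$ with $a_i=\sigma(s_i)$. With indices taken modulo $k$, it must satisfy

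$$
\begin{aligned}
(P_{s_ib_i}-P_{s_ia_i})R^\sigma e_{s_j}&\ne0\quad\text{exactly when }j=i-1,\\
(B_{s_ib_i}-B_{s_ia_i})R^\sigma e_{s_j}&=0\quad\text{whenever }j\ne i.
\end{aligned}\tag{3}
$$

**Proposition 2 (Rings are the only obstruction).** *For either reward class, the feedback test fails if and only if a ring exists.*

**Proof idea.** Paths in the baseline graph describe all influences that can occur under any policy. When the test passes, these influences order the states into blocks. Each block is either an ordinary MDP or a single choice determined by earlier blocks.

When the test fails, different links of a feedback cycle might seem to need incompatible actions elsewhere. However, a state that controls two links creates a shortcut between them. On a shortest cycle, the links therefore depend on disjoint parts of the policy and can be activated together. Suitable rewards then make each ring state copy or negate its predecessor. Appendices A and B give the proofs.

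**Every ring length is needed.** In Relay with $k$ states on the circle, the only cycle of the feedback graph is that circle. Fixing any one action makes the test pass. The same graph and marks arise from a legal trace coefficient (Lemma E.1). Hence no search over a bounded number of switching states can replace the test.

## 4 What changes for state–action rewards?

State–action rewards cannot expose an error that is shared by all actions at a state. Fewer states are marked, and more kernels pass.

**Theorem 3 (State–action rewards).** *For state–action rewards and the corresponding marks, the following are equivalent:*

1. *The feedback test passes.*
2. *For every reward, every sequence of improvement steps is finite.*
3. *For almost every reward, Howard's rule terminates from every initial policy.*
4. *Almost every reward has exactly one stable policy.*

*When they hold, Howard's rule takes at most $(m-n)L$ steps for every reward.*

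The compatible kernels of Anonymous (2027, Theorem 5) preserve all true gaps, so they pass this test. The reward class matters, however. The repaired two-state kernel in Eq. (16) of that paper has the same nonzero error in every row. It passes for state–action rewards and fails for transition rewards.

Existence of a stable policy is absent from Theorem 3. It has no comparable test unless $\mathrm P=\mathrm{NP}$.

**Theorem 4 (Existence is hard).** *Fix a rational $0<\gamma<1$. Deciding whether every state–action reward has a stable policy is coNP-hard. This holds even when $B$ is induced from $P$ by a trace coefficient as in Eq. (5).*

**Proof idea.** In a ring of length two, both states can have the same difference $E_{sb}-E_{sa}$. Rewards then cannot control the sign of the loop. That sign is set by the actions at other states, and finding a negative sign encodes MAX-CUT (Appendix C).

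Table 1: **Only existence separates the two reward classes in complexity.** Entries give the cost of deciding each property from $(P,B,\gamma)$.

| Property | Transition rewards | State–action rewards |
|---|---|---|
| All switching rules terminate, for every reward | $O(mn^2)$ | $O(mn^2)$ |
| Exactly one stable policy, for almost every reward | $O(mn^2)$ | $O(mn^2)$ |
| At least one stable policy, for every reward | $O(mn^2)$ | coNP-hard |

## 5 From exact evaluation to single backups

An entry in Eq. (2) can vanish because two routes cancel. Partial evaluation can disturb this cancellation. *Asynchronous mixed value iteration* repeatedly selects one state $s$ and performs

$$
a\in\arg\max_b P_{sb}(r_{sb}+\gamma v),\qquad v(s)\leftarrow B_{sa}(r_{sa}+\gamma v). \tag{4}
$$

A schedule is *fair* if it selects every state infinitely often. Call $u$ a *controlled successor* of $s$ if $P_{sa}(u)$ varies with $a$. Reachability below refers to transitions of positive probability under some action, and every state reaches itself.

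**Theorem 5 (Value iteration).** *Suppose $P$ and $B$ have the same support, and fix either reward class.*

1. *Suppose no marked state is reachable from one of its controlled successors. Then, for every generic reward, Eq. (4) converges from every initial vector under every fair schedule. The limit is $V^\pi$ for a stable policy $\pi$.*
2. *Otherwise, for every reward in a nonempty open set, it fails to converge for some initial vector and fair schedule.*

Even exact compatibility does not imply this condition. The three-state example of Anonymous (2027, Appendix B.5) preserves every gap for every state–action reward. It has full support and a marked state whose actions have different transition laws, so Eq. (4) can oscillate on it.

## 6 Traces and present bias

**Outcome-dependent traces.** A coefficient $g(s,a,u)\in[0,1]$ may rescale the inherited trace before the current TD error is applied. The population fixed point is then $Q^\pi$ with

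$$
B_{sa}(u)=P_{sa}(u)\,[1+g(s,a,u)-\bar g_{sa}],\qquad \bar g_{sa}=\sum_uP_{sa}(u)g(s,a,u). \tag{5}
$$

Appendix E derives this for transition rewards from the operator of Anonymous (2027). The two kernels have the same support. The choice $g=P$ is the transition-likelihood weight of Chunked-TD with an exact model (Ramesh et al., 2024).

**Corollary 6 (Almost every environment).** *Let $n\ge2$ and fix $g$. For either reward class and almost every strictly positive $P$, the test passes exactly when $g(s,a,\cdot)$ is constant for every action at every state with at least two actions. For $g=P$, the test fails for almost every such $P$, provided some state has two actions.*

Thus, for likelihood weighting, almost every such environment has an open cone of transition rewards on which policy iteration has nowhere to stop.

**Present bias.** A quasi-hyperbolic agent with kernel $T$ discounts by $1,\vartheta\gamma,\vartheta\gamma^2,\dots$, where $0<\vartheta<1$. Add an absorbing state $\bot$ and take $B=T$ and $P_{sa}=\vartheta T_{sa}+(1-\vartheta)e_\bot^{\mathsf T}$. Stable policies are then the agent's pure stationary Markov perfect equilibria.

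**Corollary 7 (Pure equilibria).** *Such an equilibrium exists for every state–action reward if and only if the feedback graph has no cycle or loop. This condition does not depend on $\vartheta$.*

## 7 Related work

The closest work is Anonymous (2027). It derives the mixed evaluator, characterizes cycles in a two-state family (Theorem C.1), and tests preservation of all comparisons (Theorem 5). We borrow its use of one baseline resolvent and its realization of a kernel by a coefficient. Its Lemma B.2 shows that zero columns of a contrast matrix do not depend on the policy. Our Lemma A.1 determines the full pattern of entries that vanish under every policy. Batra (2026) compares the same reward classes for identification of an ordinary model.

Termination in ordinary MDPs is due to Howard (1960). The quantitative bound comes from the action-elimination arguments of Ye (2011) and Scherrer (2016). Oscillation under approximate evaluation is well documented (Bertsekas, 2011; Young & Sutton, 2020), and monotone approximation gives sufficient conditions for convergence (Gordon, 1995; Bertsekas, 2011). We know of no earlier necessary and sufficient condition for general pairs of kernels.

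Present-biased agents can lack pure stationary equilibria (Jaśkiewicz & Nowak, 2021). Eshwar et al. (2024) study learning of randomized equilibria, and Cao & Wang (2026) study entropy-regularized policy iteration under time inconsistency. Corollary 7 identifies the kernels on which randomization is never needed for existence.

The dynamics of isolated Boolean rings are classical (Remy et al., 2003), as is convergence on acyclic interaction graphs (Robert, 1986). The new step is that every failing pair of kernels contains an exactly isolated ring. For comparison, unique solvability of a linear complementarity problem for all right-hand sides is the P-matrix property, which is coNP-complete to test (Coxson, 1994).

## 8 Scope and conclusion

The results concern finite models with fixed kernels. They quantify over rewards, so a failing pair of kernels may behave well for a particular reward. They do not cover policy-dependent coefficients, general function approximation, or convergence of sampled online control. Methods with shrinking policy steps may converge to randomized policies when no stable policy exists. Passing the test guarantees termination, but the final policy can still be suboptimal in the environment.

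Within this scope, mixed policy iteration terminates for every reward for only one reason. The problem decomposes into ordinary MDPs and choices settled by earlier blocks. Every other pair of kernels contains a ring.

## A Influence and rings

### A.1 One baseline describes every policy

Policies in this appendix may be randomized unless stated otherwise. Let $h_s^\pi(u)=\mathbb E_u[\gamma^{\tau_s}]$, where $\tau_s\ge0$ is the hitting time of $s$ under $B^\pi$. This vector does not depend on the rows at $s$. It equals $1$ at $s$ and lies in $[0,\gamma]$ elsewhere. Splitting a trajectory at its visits to $s$ gives

$$
R^\pi e_s=\frac{h_s^\pi}{1-\gamma B^\pi_sh_s^\pi}. \tag{A.1}
$$

Changing the policy at $s$ therefore multiplies $R^\pi e_s$ by a positive number.

For a row vector $f$, moving probability from $a$ to $b$ at a state $t$ changes $fR^\pi e_s$ at the rate

$$
\gamma\,(fR^\pi e_t)\,\big[(B_{tb}-B_{ta})R^\pi e_s\big]. \tag{A.2}
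$$

Let $X(s)$ be the set of states reachable from $s$ along $B$-arcs, including $s$.

**Lemma A.1 (Vanishing under every policy).** *For a row $f$ and a state $s$, the following are equivalent:*

1. *$fR_0e_u=0$ for every $u\in X(s)$.*
2. *$fR^\pi e_s=0$ for every randomized $\pi$.*
3. *$fR^\pi e_s=0$ for every deterministic $\pi$.*

*Proof.* Assume 1, and let $W$ be the space of vectors supported on $X(s)$. For $x\in W$,

$$
(I-\gamma B^\pi)R_0x=x-\gamma(B^\pi-B^{\pi_0})R_0x.
$$

The right side lies in $W$, because no $B$-arc leaves $X(s)$. The invertible map $(I-\gamma B^\pi)R_0$ thus maps $W$ onto $W$. Hence $R^\pi W=R_0W$, which gives 2.

Assume 2, and take a $B$-arc from $s$ to $t$, witnessed by $a,b$. Expression (A.2) vanishes for every policy. Its last factor is nonzero near $\pi_0$. The rational function $fR^\pi e_t$ therefore vanishes on a relatively open set of policies, and so identically. Induction along $B$-arcs gives 1.

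Finally, $\det(I-\gamma B^\pi)fR^\pi e_s$ is affine in each $\pi(\cdot\mid t)$ separately, by the cofactor formula. It vanishes everywhere if it vanishes at all deterministic policies. Thus 2 and 3 are equivalent. ∎

Say that $s$ *influences* $t$, written $s\rightsquigarrow t$, if a $P$-arc leads from $X(s)$ to $t$. We use four facts.

- **(I1)** $s\rightsquigarrow t$ if and only if $(P_{tb}-P_{ta})R^\pi e_s\ne0$ for some $a,b,\pi$.
- **(I2)** If $s$ does not influence $t$, changing the action at $s$ changes no mixed gap at $t$.
- **(I3)** If $t\notin X(s)$, then $(B_{tb}-B_{ta})R^\pi e_s=0$ for all $a,b,\pi$.
- **(I4)** If $t\in X(s)$ and $t\rightsquigarrow u$, then $s\rightsquigarrow u$.

Lemma A.1 gives (I1) and (I3). If $\pi,\pi'$ differ only at $s$, subtracting their Bellman equations shows that $V^{\pi'}-V^\pi$ is a multiple of $R^{\pi'}e_s$. This gives (I2). Fact (I4) follows from $X(t)\subseteq X(s)$.

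**Lemma A.2 (Influence cycles).** *If a marked state lies on an influence cycle, the test fails. If the test fails, some influence cycle consists entirely of marked states.*

*Proof.* Expanding each influence into $B$-arcs followed by a $P$-arc proves the first claim. For the second, take a closed walk that fails the test. A $P$-arc into an unmarked state is also a $B$-arc, so regard it as one. Cut the walk after each remaining $P$-arc. Every piece is an influence between marked states. ∎

### A.2 Proof of Proposition 2

A ring is an influence cycle of marked states by (I1), so the test fails.

Conversely, suppose the test fails. Let $s_1,\dots,s_k$ be a shortest influence cycle among marked states. Any additional influence between its states would give a shorter cycle. Hence

$$
s_j\rightsquigarrow s_i\quad\Longleftrightarrow\quad j=i-1. \tag{A.3}
$$

**The zero entries.** Fact (I1) and Eq. (A.3) give the zeros in the first line of Eq. (3), for every policy and action pair. If $s_i\in X(s_j)$, then (I4) gives $s_j\rightsquigarrow s_{i+1}$, so $j=i$. Fact (I3) now gives the second line.

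**The action pairs.** Consider two equivalence relations on the actions at $s_i$. The first relates actions that do not form a split pair. The second relates $a,b$ when $(P_{s_ib}-P_{s_ia})R^\pi e_{s_{i-1}}=0$ for every $\pi$. Each has at least two classes.

Some pair is inequivalent under both. To see this, take $a,b$ inequivalent under the first. If they are equivalent under the second, take $c$ outside their second class. Then $c$ is inequivalent under the first relation to one of $a,b$.

Call the resulting pair $(a_i,b_i)$. For transition rewards, order it so that $E_{s_ib_i}\ne0$. By Lemma A.1,

$$
F_i(\pi)=(P_{s_ib_i}-P_{s_ia_i})R^\pi e_{s_{i-1}}
$$

is nonzero at some deterministic policy $\pi_i$. By Eq. (A.1), we may assume $\pi_i(s_{i-1})=a_{i-1}$.

**One policy for all links.** Put $D_i=\{t\in X(s_{i-1}):t\rightsquigarrow s_i\}$. This set contains $s_{i-1}$. For $t\notin D_i$, one factor of the derivative (A.2) of $F_i$ vanishes identically, by (I1) or (I3). Thus $F_i$ depends only on the policy in $D_i$.

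If $t\in D_i\cap D_j$, then (I4) gives $s_{i-1}\rightsquigarrow s_j$, so $j=i$. The sets $D_i$ are therefore disjoint. Let $\sigma$ be a deterministic policy agreeing with $\pi_i$ on each $D_i$. Then $\sigma(s_i)=a_i$ and $F_i(\sigma)\ne0$ for every $i$. This is a ring. ∎

For this ring, $k\ge2$ implies that no marked state influences itself.

## B Termination and its failure

### B.1 When the test passes

The argument covers both reward classes. In any pair of distinct actions, at least one is not used by a given deterministic policy. Adding a constant to its reward changes their gap. Each tie thus defines a proper hyperplane, and almost every reward is generic.

Order the strongly connected components of $\rightsquigarrow$ so that no state influences an earlier component. Call them blocks. By Lemma A.2, each block is either a single marked state that does not influence itself, or a set of unmarked states. By (I2), the mixed gaps in a block do not depend on actions in later blocks.

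**Termination.** Suppose all blocks before $Z$ have stopped changing. If $Z$ is a marked state, its gaps are now constant. It switches finitely often, and Howard's rule settles it in one step.

Otherwise form an ordinary MDP with kernel $B$. Keep all actions in $Z$, fix earlier blocks at their final actions, and fix later blocks at $\pi_0$. The mixed gaps in $Z$ equal the ordinary gaps in this MDP, since later actions are irrelevant and $Z$ is unmarked. Changes in $Z$ are therefore ordinary improvement steps, and there are finitely many. Induction over blocks proves termination.

**The step bound.** Howard's rule restricts to Howard's rule in this ordinary MDP. We recall Scherrer's argument. Put $\Delta(\pi)=\max_s[V^*(s)-Q^*(s,\pi(s))]$, using that MDP's optimal values. Then

$$
\Delta(\pi)\le\|V^*-V^\pi\|_\infty\le\frac{\Delta(\pi)}{1-\gamma}.
$$

Each Howard step contracts the middle term by $\gamma$, and $\gamma^L<1-\gamma$. An action attaining $\Delta(\pi)>0$ is consequently absent from every policy $L$ or more steps later. If $Z$ has $m_Z$ state–action pairs, at most $m_Z-|Z|$ are suboptimal. The block settles within $(m_Z-|Z|)L$ steps. Summing over blocks gives $(m-n)L$.

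**Uniqueness.** Suppose two stable policies for a generic reward agree before $Z$. At a marked state they face the same strict comparisons. On an unmarked block, both are optimal in the ordinary MDP above, so different actions would tie. In either case they agree on $Z$. ∎

### B.2 Policy iteration on a ring

Fix a ring, and for now keep only the actions of $\sigma$ and the $b_i$. Encode a policy by $y\in\{-1,1\}^k$, where $y_i=1$ selects $b_i$. Under $\sigma$, let $p_i$ be the mixed gap of $b_i$ over $a_i$, and let $p_i+\epsilon_i$ be the model gap. Put

$$
\mu_i=\gamma(P_{s_ib_i}-P_{s_ia_i})R^\sigma e_{s_{i-1}}\ne0,\qquad
\beta_i=\gamma(B_{s_ib_i}-B_{s_ia_i})R^\sigma e_{s_i}.
$$

With $h=h^\sigma_{s_i}$, Eq. (A.1) gives $1-\beta_i=(1-\gamma B_{s_ib_i}h)/(1-\gamma B_{s_ia_i}h)>0$.

**Lemma B.1 (Copying and negation).** *Take a reward with every $\epsilon_i\ne0$, and put $\omega_i=\operatorname{sign}(\mu_i\epsilon_{i-1})$. After suitable constants are added to the rewards of the $b_i$, state $s_i$ strictly prefers the action $\omega_iy_{i-1}$ under every policy $y$.*

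*Proof.* These constants set the $p_i$ freely. They change neither $V^\sigma$ nor any $\epsilon_i$. Put $z_i=(1+y_i)/2$ and $x_i=(p_i+\epsilon_i)/(1-\beta_i)$. We claim that

$$
V^y=V^\sigma+\sum_iz_ix_iR^\sigma e_{s_i}. \tag{B.1}
$$

The right side exceeds its own Bellman backup under $\sigma$ by $z_ix_i$ at $s_i$, and by zero elsewhere. By Eq. (3), its model gap at $s_i$ is $p_i+\epsilon_i+\beta_iz_ix_i$. This equals $x_i$ when $z_i=1$. The right side therefore solves the Bellman equation of $y$.

The mixed gap at $s_i$ is consequently $p_i+\mu_ix_{i-1}z_{i-1}$. Set $p_i=-\eta\omega_i$ with $\eta>0$ small. The gap has sign $-\omega_i$ when $z_{i-1}=0$, and sign $\omega_i$ when $z_{i-1}=1$. ∎

Let $\omega=\prod_i\omega_i$. The equations $y_i=\omega_iy_{i-1}$ have no solution if $\omega=-1$, and exactly two if $\omega=1$. Howard's rule is the bijection $y_i\leftarrow\omega_iy_{i-1}$. Every unstable policy therefore lies on a cycle. An unstable policy exists if $\omega=-1$ or $k\ge2$.

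### B.3 Restoring the other actions

A low reward for an action also lowers the continuation values that follow its competitors. It need not make that action unattractive, so we check this separately.

**Lemma B.2 (Restoring actions).** *The omitted actions can be given rewards that make them strictly worse than the retained actions under every policy $y$. Suppose also that each omitted action $c$, at its state $t$, satisfies one of these conditions:*

1. *Transition rewards are allowed and $E_{tc}\ne0$.*
2. *$P_{t\sigma(t)}+E_{tc}$ is a probability vector.*
3. *State $t$ does not influence itself.*

*Then the rewards can also be chosen so that every policy using an omitted action is unstable.*

*Proof.* Restore actions one at a time, keeping all earlier rewards fixed. Give $c$ a reward with $P_{tc}r_{tc}=-M$. Policies that avoid $c$ have values independent of $M$. For large $M$, they rank $c$ strictly last, and their existing improvement steps remain. This proves the first claim.

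Now let $\pi(t)=c$ and $a=\sigma(t)$. Under condition 1, $P_{tc}$ and $B_{tc}$ are distinct probability vectors, hence linearly independent. Choose $r_{tc}$ with $B_{tc}r_{tc}=0$ as well. Then $V^\pi$ is independent of $M$, and $a$ beats $c$ for large $M$.

Otherwise use the constant reward $-M$. The mixed gap of $a$ over $c$ is affine in $M$, with slope

$$
1-\gamma(P_{ta}-P_{tc})R^\pi e_t=\frac{1-\gamma(P_{ta}+E_{tc})h_t^\pi}{1-\gamma B_{tc}h_t^\pi}.
$$

Under condition 2, the right side is positive. Under condition 3, the left side equals $1$. There are finitely many policies, so one large $M$ works for all of them. ∎

The conclusions of Lemmas B.1 and B.2 are finitely many strict homogeneous linear inequalities in the reward. They persist on an open cone.

### B.4 Proofs of Theorems 1 and 3

Appendix B.1 proves all claims for a passing test. For a failing test, take the ring constructed in Appendix A.2.

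**Transition rewards.** Since $E_{s_ib_i}\ne0$, varying $r_{s_ib_i}$ sets $\epsilon_i$ freely and changes no other $\epsilon_j$. Both signs of $\omega$ are available. Every omitted action satisfies condition 1 of Lemma B.2, or has $E_{tc}=0$ and satisfies condition 2. We obtain open cones with exactly zero and exactly two stable policies. This proves Theorem 1.

**State–action rewards.** Here

$$
\epsilon_i=\gamma(E_{s_ib_i}-E_{s_ia_i})V^\sigma. \tag{B.2}
$$

These are nonzero linear functionals of $V^\sigma$, which can be any vector. Choose it so that none vanishes.

If $k=1$, negating $V^\sigma$ changes the sign of $\omega$. The first claim of Lemma B.2 then gives one open cone with a Howard cycle and another with at least two stable policies.

If $k\ge2$, marked states satisfy condition 3. Unmarked states satisfy condition 2, since $P_{ta}+E_{tc}=B_{ta}$ there. On an open cone, Howard's rule has a cycle and the number of stable policies is zero or two.

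In both cases, statements 2, 3, and 4 of Theorem 3 fail. ∎

## C Proof of Theorem 4

Deciding whether a graph has a cut with at least $\ell$ edges is NP-complete (Garey et al., 1976). We construct kernels for which some reward has no stable policy exactly when such a cut exists. The construction works at any rational discount, and its number of states does not depend on the discount. Lemma E.1 then gives the claim for trace-induced kernels.

**Construction.** Use states $s,t$, an absorbing state $\bot$, and one state for each vertex and edge. A vertex state moves to $s$ or to $\bot$, as it chooses. An edge state moves to the endpoint it chooses. Set $P=B$ outside $\{s,t\}$. Define the row

$$
\lambda=\gamma^2(\ell-1)e_s^{\mathsf T}+\sum_{\text{edges }ij}\big(2e_{ij}-\gamma e_i-\gamma e_j\big)^{\mathsf T}.
$$

Let $z_i=1$ if vertex $i$ moves to $s$, and $z_i=0$ otherwise. Then $h_s^\pi(i)=\gamma z_i$. An edge choosing endpoint $i$ contributes $\gamma^2(z_i-z_j)$ to $\lambda h_s^\pi$. Minimizing over deterministic policies gives

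$$
\min_\pi\lambda h_s^\pi=\gamma^2(\ell-1-\text{maximum cut size}). \tag{C.1}
$$

Divide the positive and negative parts of $\lambda$ by $\|\lambda\|_1$. Complete them to probability rows $\nu_1$ and $\nu_0$ by placing the remaining mass on $\bot$. Give $s$ and $t$ actions $0,1$, with

$$
B_{sa}=\nu_a,\quad B_{t0}=e_\bot^{\mathsf T},\quad B_{t1}=e_t^{\mathsf T},\qquad P_{sa}=B_{t,1-a},\quad P_{ta}=B_{s,1-a}.
$$

Then $E_{s1}-E_{s0}=E_{t1}-E_{t0}\ne0$. Under $B$, state $t$ cannot reach $s$, and no other state can reach $t$. In particular, neither $s$ nor $t$ influences itself.

**A large cut exists.** Choose $\sigma$ with $\lambda h_s^\sigma<0$ and action $0$ at $s,t$. These two states form a ring, with $\mu_s<0<\mu_t$. Equation (B.2) gives $\epsilon_s=\epsilon_t$, which we can make nonzero. Thus $\omega=-1$. Lemmas B.1 and B.2 give a reward with no stable policy.

**No large cut exists.** Fix any state–action reward. Subtract a common constant so that the reward at $\bot$ is zero. Let $W(x)$ equal $x$ at $s$ and zero at $t,\bot$. At vertex and edge states, let it be the optimal value when reaching $s$ has terminal value $x$.

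The map $W$ is continuous and piecewise affine, and each slope is some $h_s^\pi$. By Eq. (C.1), the function $f(x)=\gamma(\nu_1-\nu_0)W(x)$ is nondecreasing.

Let $x_a$ be the unique solution of $x=r(s,a)+\gamma\nu_aW(x)$. When $s$ uses $a$, let the vertex and edge states act optimally for $x_a$. None of them can then improve. When $t$ uses $b$, its value is $v_b$, where $v_0=r(t,0)$ and $v_1=r(t,1)/(1-\gamma)$.

Write $\rho_s=r(s,1)-r(s,0)$ and $\rho_t=r(t,1)-r(t,0)$. The mixed gaps of action $1$ over action $0$ are

$$
\rho_s-\gamma v_b\ \text{ at }s,\qquad \rho_t-f(x_a)\ \text{ at }t.
$$

If either state has an action that is best against both choices of the other, there is a stable policy. Otherwise $\rho_s$ lies strictly between $\gamma v_0$ and $\gamma v_1$, and $\rho_t$ lies strictly between $f(x_0)$ and $f(x_1)$.

Each map $x\mapsto r(s,a)+\gamma\nu_aW(x)-x$ is strictly decreasing. Hence $x_1-x_0$ has the sign of both $\rho_s+f(x_0)$ and $\rho_s+f(x_1)$. It therefore has the sign of $\rho_s+\rho_t$. Similarly,

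$$
v_1-v_0=\rho_t+\gamma v_1=\frac{\rho_t+\gamma v_0}{1-\gamma}
$$

has the sign of $\rho_s+\rho_t$. Since $f$ is nondecreasing, the nonzero differences $f(x_1)-f(x_0)$ and $v_1-v_0$ have the same sign. If they are positive, $(a,b)=(1,0)$ is stable. If they are negative, $(0,0)$ is stable. ∎

## D Proof of Theorem 5

### D.1 Convergence

The iterates are bounded, since each new entry is at most $\max|r|+\gamma\|v\|_\infty$ in magnitude. Process the strongly connected components of the transition graph, with successors first. Suppose $v$ converges on the processed states to the value of a deterministic policy $\pi$ that cannot be improved there. Let $Z$ be the next component.

At a marked $s\in Z$, every controlled successor lies in a processed component. The gaps at $s$ thus converge to those of any deterministic extension of $\pi$. They are nonzero by genericity, so the action selected at $s$ is eventually constant. At unmarked states, Eq. (4) is the ordinary optimality backup for $B$.

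The updates on $Z$ are therefore eventually those of a fixed sup-norm $\gamma$-contraction, with perturbations tending to zero. Let $\xi$ be the limit superior of the distance to its fixed point. Fairness gives $\xi\le\gamma\xi$, so $\xi=0$. The maximizing actions at that point extend $\pi$ to $Z$ as required.

### D.2 Oscillation

Suppose a marked state $s$ is reachable from a controlled successor $u$. The two-relation argument of Appendix A.2 gives a split pair $(a,b)$ such that $f=P_{sb}-P_{sa}$ has $f(u)\ne0$. For transition rewards, order it so that $E_{sb}\ne0$.

Choose a simple path $u=u_j,\dots,u_0=s$. Let $\sigma$ be deterministic, with $\sigma(s)=a$ and $B^\sigma(u_i,u_{i-1})>0$. Put $h=h_s^\sigma$ and $x^*=1/(1-\gamma B_{sb}h)$.

Let $p$ and $d$ be the mixed and model gaps of $b$ over $a$ under $\sigma$. As in Appendix B, rewards can give $d$ either sign while making $p/|d|$ positive and arbitrarily small. Start at $V^\sigma$ and write $v=V^\sigma+dz$. With only $b$ and the actions of $\sigma$ available, the updates are

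$$
z(t)\leftarrow\gamma B_t^\sigma z\quad(t\ne s),\qquad
z(s)\leftarrow\begin{cases}1+\gamma B_{sb}z&\text{if }p+\gamma d\,fz>0,\\ \gamma B_{sa}z&\text{if }p+\gamma d\,fz<0.\end{cases}
$$

Both branches preserve $0\le z\le x^*h$. Give all other actions rewards so low that they are never selected on this bounded set.

**Case $fh\ne0$.** Choose $p,d$ with $p+\gamma dx^*fh<0<p$. Suppose a fair run converges. If it selects $a$ infinitely often, its limit is $0$, where $b$ is strictly preferred. If it selects $b$ infinitely often, its limit is $x^*h$, where $a$ is strictly preferred. Both are impossible.

**Case $fh=0$.** Starting from $w_0=e_s$, update $u_1,\dots,u_j$ in order to obtain $w_1,\dots,w_j$. With $w_{-1}=0$, the difference $w_j-w_{j-1}$ is a positive multiple of $e_u$. Hence some $w=w_i$ has $fw\ne0$. Choose $d,p,\xi$ with

$$
d\,fw<0,\qquad 0<p<\tfrac12\gamma(1-\gamma)|d\,fw|,\qquad 0<\xi<\min\Big\{\frac p{2|d|},\frac{1-\gamma}2\Big\}.
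$$

Suppose $z(s)=x\le\gamma x^*$, as holds initially. Put $\Delta=1-x/x^*\ge1-\gamma$ and perform the following round.

1. Sweep all states other than $s$, at least once, until $\|z-xh\|_\infty\le\xi$. The gap is then at least $p-2|d|\xi>0$.
2. Update $s$. It selects $b$, and $\|z-xh-\Delta e_s\|_\infty\le\xi$.
3. Update $u_1,\dots,u_i$. These updates are linear, nonexpansive, and fix $h$. Thus $\|z-xh-\Delta w\|_\infty\le\xi$. The gap is at most $2p-\gamma(1-\gamma)|d\,fw|<0$.
4. Update $s$. It selects $a$, so again $z(s)\le\gamma x^*$.

Repeating the round gives a fair schedule. Step 2 always changes $z(s)$ by at least $(1-\gamma)/2$, so the run does not converge. All conditions imposed on the reward are open. ∎

## E Traces and present bias

**The trace fixed point.** Let $K=P\odot g$ and $D=\operatorname{diag}(\bar g_{sa})$, and let $\Pi$ average actions under $\pi$. For $X\in\{P,K,B\}$, write $r^X(s,a)=X_{sa}r_{sa}$. Theorem 2 of Anonymous (2027), applied to the state–action chain, gives the fixed-point equation

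$$
q=r^P+\gamma P\Pi z,\qquad z=(I-\gamma K\Pi)^{-1}\big[r^K+(I-D)q\big].
$$

Substitution gives $z=r^B+\gamma B\Pi z$ with $B=K+(I-D)P$. This is the kernel of Eq. (5), so $\Pi z=V^\pi$ and $q=Q^\pi$. The factor $1+g-\bar g$ vanishes only if $g=0$ and $\bar g=1$. That cannot happen on the support of $P$.

**Lemma E.1 (Realization by a trace).** *Let $P',B'$ be stochastic kernels on $n$ states. Put $\kappa=1/(2n+1)$, let $U$ have uniform rows, and set*

$$
P=\kappa P'+(1-\kappa)U,\qquad B=\kappa B'+(1-\kappa)U.
$$

*Then Eq. (5) holds for some coefficient in $[0,1]$. The triples $(P,B,\gamma)$ and $(P',B',\kappa\gamma)$ have the same feedback graph and marks. They have the same mixed gaps for every state–action reward.*

*Proof.* Entries of $P$ are at least $2\kappa$, and entries of $E$ are at most $\kappa$ in magnitude. Entrywise, $g=\frac12+E/P$ therefore lies in $[0,1]$. It has row mean $\frac12$ and induces $B$.

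The uniform component adds only a constant vector to each resolvent column, and hence to each value function for state–action rewards. Differences of stochastic rows annihilate constants. Those differences, and $E$, are scaled by $\kappa$. ∎

**Proof of Corollary 6.** If the stated rows of $g$ are constant, their rows of $E$ vanish and no state is marked.

Otherwise take distinct actions $a,b$ at a state $s$, with $g(s,a,\cdot)$ nonconstant or with $g=P$. The row $E_{sa}$ is a polynomial in $P_{sa}$. It vanishes at the vertices of the simplex but not identically, so it is nonconstant. Hence $E_{sa}\ne E_{sb}$ for almost every $P$, and $s$ is marked in both reward classes.

The vector $h_s^{\pi_0}$ is nonconstant and depends only on rows at other states. By Fubini's theorem, $(P_{sb}-P_{sa})h_s^{\pi_0}\ne0$ almost everywhere. Equation (A.1) makes this a $P$-loop at a marked state. ∎

**Proof of Corollary 7.** Differences between action rows of $P$ are $\vartheta$ times those of $B$. The two kinds of arcs coincide, and every arc enters a marked state. If the graph is acyclic, Theorem 3 gives a stable policy for every reward.

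Otherwise some marked state influences itself. Appendix A.2 gives a ring of length one, and Eq. (B.2) lets us choose $\omega=-1$. Every omitted action satisfies condition 2 of Lemma B.2, because

$$
P_{ta}+E_{tc}=\vartheta T_{ta}+(1-\vartheta)T_{tc}.
$$

An open cone of rewards therefore has no stable policy. ∎
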